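# STABLE MULTI-PARAMETER MODULE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistence barcodes are useful in machine learning because each bar is the lifetime of a feature and the bars vary stably with the data. A multi-parameter persistence module generally has no barcode, so it is often replaced by a direct sum of intervals, such as its *Multi-parameter Module Approximation* (MMA). The known Lipschitz estimates for this replacement are local and require genericity.

In this article, we prove that a globally stable replacement exists. For any number of parameters and any budget $r$, we construct a canonical map from finitely presented modules to interval-decomposable modules of pointwise dimension at most $r$. It is defined whenever some such module lies at finite distance. The map is $(12r+31)$-Lipschitz for the interleaving distance, fixes every module of the target class, and has error at most $8r+20$ times the best possible. It is semiaffine in the filtration, and computable in polynomial time for a fixed finite field and number of parameters. It yields summand-wise losses for which stochastic subgradient descent converges with no genericity assumption. We also show that no continuous interval-valued descriptor can preserve the fibered barcode, as MMA does. The construction extends to summands of higher dimension, and in that generality the linear dependence on $r$ is optimal.

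## 1 INTRODUCTION

Persistent homology (PH) summarizes a filtered space by a persistence module. With one parameter, this module is a direct sum of intervals, and the intervals are Lipschitz functions of the filtration. Topological losses use both facts: the first to single out features, and the second to optimize them.

With several parameters, modules need not be sums of intervals, and generic ones are indecomposable (Bauer & Scoccola, 2025). MMA (Loiseaux et al., 2025) restores a list of features by matching bars across diagonal lines. Anonymous (2026) builds losses from these features to prescribe local topology in generated images. That work proves that MMA is Lipschitz near generic filtrations and across certain boundaries between combinatorial blocks. Its convergence guarantee covers models that stay in one block, and it leaves the remaining boundaries open.

**Challenges.** Behind this lies a more basic question. **Can one assign a sum of intervals to every module, in a Lipschitz way, so that a module that is already a sum of intervals is left unchanged?** Without the last requirement, the zero map would do.

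The natural attempts do not answer it. Matching bars across lines is discontinuous for every matching rule (Theorem 13). Choosing an almost nearest sum of intervals gives stability only up to an additive error. The pruning of Bjerkevik (2023) reveals approximate decompositions, but it jumps as the module or the scale varies.

**Contributions.** We answer the question positively for every bound $r$ on the pointwise dimension of the output.

1. **A Lipschitz retraction.** We construct the *Stable Module Approximation* $\mathrm{SMA}_r$ and show that it is exact, nearly optimal and globally Lipschitz, also at the level of summands. The constants depend only on $r$, and not on the field, the number of parameters or the size of the input. See our main result, Theorem 10.
2. **Computation and optimization.** We show that $\mathrm{SMA}_r$ is semiaffine and computable in polynomial time (Theorem 11), and we derive globally Lipschitz, definable losses (Corollary 12).
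3. **Limits.** We show that the fibered barcode must be given up (Theorem 13), and that a constant linear in $r$ is necessary for general classes of summands (Theorem 14).

**Related work.** The closest work is Bjerkevik (2023). By its Corollary 5.5, the $\varepsilon$-pruning of a module $M$ refines every module $\varepsilon$-interleaved with $M$, with an error linear in the pointwise dimension of $M$. This already gives good interval approximations, though not continuous ones. The submodules of Section 3.1 are a variant of his pruning pairs, and Lemma 3 is his counting argument. Prunings are studied further by Nehme (2026), and the computation of approximate decompositions by Bjerkevik et al. (2026). Our two new ingredients are a Lipschitz rule for selecting the scale and a pruning that is Lipschitz in both the module and the scale. The second adapts the extension formula of McShane (1934) to submodules.

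The stability estimate of Loiseaux et al. (2025, Prop. 4) concerns suitable matchings for a given pair of filtrations, and their Section 4.1 exhibits unstable matchings. Signed descriptors (Asashiba et al., 2019; Scoccola et al., 2024) allow negative multiplicities and are not modules. Dey & Xin (2021) approximate interval-decomposable modules by sums of rectangles. To our knowledge, no earlier descriptor with values in sums of intervals is both Lipschitz and exact on such sums.

Theorem 13 rests on the monodromy of persistence diagrams (Cerri et al., 2013; Hickok, 2022). Theorem 14 uses the classical encoding of an operator by four subspaces (Brenner, 1974), and parallels the lower bound for common refinements in Bjerkevik (2023, Thm. 5.9).

## 2 BACKGROUND

We fix a field $\Bbbk$ and integers $n,r\ge1$. For $x\in\mathbb R^n$ and $s\in\mathbb R$, we abbreviate $x+(s,\dots,s)$ to $x+s$.

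**Persistence modules.** A *module* $M$ is a functor from $\mathbb R^n$, with the product order, to $\Bbbk$-vector spaces. Its shift is $M(s)_x=M_{x+s}$. A morphism *of degree $s$* from $M$ to $N$ is a morphism $M\to N(s)$, and degrees add under composition. For $s\ge0$, let $E_s(M)$ be the space of endomorphisms of degree $s$. The transition maps form an element $T^s\in E_s(M)$ that commutes with all morphisms.

Images and preimages of submodules are taken with the appropriate shift. Thus $(T^sS)_x=T^s(S_{x-s})$ and $(T^{-s}S)_x=\{v\in M_x: T^sv\in S_{x+s}\}$.

An *$\varepsilon$-interleaving* is a pair $\varphi\colon M\to N$, $\psi\colon N\to M$ of degree $\varepsilon$ with $\psi\varphi=T^{2\varepsilon}$ and $\varphi\psi=T^{2\varepsilon}$. The infimum of such $\varepsilon$ is $d_I(M,N)$. We set
$$\mathrm{rk}_u(M)=\sup_x\ \operatorname{rank}(M_x\to M_{x+u}),$$
and call $\mathrm{rk}_0(M)$ the *width* of $M$.

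**Interval modules.** Following Anonymous (2026), an *interval* is an order-convex set $B\subseteq\mathbb R^n$, not necessarily connected. We also allow $B=\emptyset$. The module $\Bbbk_B$ is $\Bbbk$ on $B$ and zero elsewhere, with identity maps inside $B$. It splits over the order-connected components of $B$, so direct sums of such modules are the interval-decomposable modules in the usual sense. The multiset of all these components is an isomorphism invariant, by the Krull–Schmidt–Azumaya theorem.

**Target classes.** Let $\mathcal A$ be either the class of interval modules or, for some $k$, the class of modules of width at most $k$. Both are closed under shifts and subquotients. Let $\mathcal D_r$ be the class of modules of width at most $r$ that are direct sums of members of $\mathcal A$, and put
$$\delta_r(M)=\inf_{X\in\mathcal D_r}d_I(M,X).$$
Let $\mathcal M_r$ consist of $\mathcal D_r$ and all finitely presented modules with $\delta_r(M)<\infty$.

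Two modules are *$\eta$-matched* if they can be written as $\bigoplus_\alpha X_\alpha$ and $\bigoplus_\alpha Y_\alpha$, with $X_\alpha,Y_\alpha\in\mathcal A$ $\eta$-interleaved for every $\alpha$.

**Multi-parameter PH.** Let $\mathcal K$ be a finite simplicial or cubical complex, and $\mathrm{Fil}_n(\mathcal K)$ the set of monotone maps $f\colon\mathcal K\to\mathbb R^n$. In a fixed degree $q$, put $\mathbb M(f)_x=H_q(\{\sigma:f(\sigma)\le x\};\Bbbk)$. Then $d_I(\mathbb M(f),\mathbb M(f'))\le\|f-f'\|_\infty$ (Lesnick, 2015). For filtrations we assume $r\ge\dim H_q(\mathcal K)$, which is automatic for an image grid. Comparison with a constant filtration then gives $\mathbb M(f)\in\mathcal M_r$.

**Optimization of tame functions.** A *semiaffine* set is a finite Boolean combination of affine half-spaces. These sets are closed under projection and are definable in every o-minimal structure on the real field (van den Dries, 1998).

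We use the following result of Davis et al. (2020, Cor. 5.9). Let $F$ be locally Lipschitz and definable, and let $x_{j+1}=x_j-\alpha_j(y_j+\xi_j)$, where $y_j$ is a Clarke subgradient of $F$ at $x_j$. Make the *standard assumptions*:

- $\alpha_j\ge0$, $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$;
- the iterates are almost surely bounded;
- $(\xi_j)$ is a martingale difference sequence whose conditional second moments are bounded by a locally bounded function of $x_j$.

Then almost surely $F(x_j)$ converges and all limit points of $(x_j)$ are Clarke critical.

## 3 A STABLE FRAMEWORK FOR MODULE APPROXIMATION

A decomposition of a module near $M$ gives endomorphisms of $M$ of small positive degree. We first turn such endomorphisms into operators of degree zero on subquotients of $M$ (Section 3.1). We then locate the scale at which these operators suffice to decompose (Section 3.2), and we remove the jumps of the subquotients while keeping the operators (Section 3.3). The proofs are in Appendix A.

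### 3.1 ENDOMORPHISMS AT A SCALE

**Definition 1.** Let $u\ge0$, and let $S,Z$ be submodules of $M$.

- $S$ is **$u$-divisible** if each $v\in S_x$ can be written $v=T^uv'$, where $v'\in M_{x-u}$ satisfies $gv'\in S_x$ for all $g\in E_u(M)$.
- $Z$ is **$u$-saturated** if $gv=T^uw$, with $v\in Z_x$, $w\in M_x$ and $g\in E_u(M)$, implies $w\in Z_x$.

If both hold, the pair $(S,Z)$ is **$u$-admissible**. We write $[S:Z]=S/(S\cap Z)$.

**Lemma 2.**

*(a) Both properties pass from $u$ to every $u_0\in[0,u]$.*

*(b) Divisibility is preserved by sums and by $S\mapsto T^aS$. Saturation is preserved by intersections and by $Z\mapsto T^{-a}Z$. Here $a\ge0$.*

*(c) Let $(\varphi,\psi)$ be an $\varepsilon$-interleaving of $M$ and $N$. If $S\subseteq M$ is $(u+2\varepsilon)$-divisible, then $\varphi S$ is $u$-divisible. If $Z\subseteq N$ is $(u+2\varepsilon)$-saturated, then $\varphi^{-1}Z$ is $u$-saturated.*

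So $M$ has a largest $u$-divisible submodule $I_u$ and a smallest $u$-saturated submodule $K_u$. We put
$$J_u=T^uI_u,\qquad Q_u(M)=[J_u:K_u].$$
We have $J_0=M$ and $K_0=0$, and we keep these values for $u<0$. By Lemma 2, $J_u$ decreases with $u$, $K_u$ increases with $u$, and for all real $u$
$$\varphi J_{u+2\varepsilon}(M)\subseteq J_u(N),\qquad \varphi K_u(M)\subseteq K_{u+2\varepsilon}(N).\tag{1}$$

**Lemma 3.** *If $\mathrm{rk}_u(M)\le r$, then $\operatorname{im}T^{(r+2)u}\subseteq J_u$ and $K_u\subseteq\ker T^{(r+1)u}$.*

On an admissible pair one can divide by $T^u$. Let $\mathcal F_u(M)$ be the free unital $\Bbbk$-algebra on the set $E_u(M)$.

**Lemma 4.** *Let $(S,Z)$ be $u$-admissible in $M$.*

*(a) The algebra $\mathcal F_u(M)$ acts on $[S:Z]$ by endomorphisms of degree zero, through the rule*
$$g\cdot[v]=[w]\quad\text{whenever } v,w\in S_x\text{ and }gv=T^uw.$$

*(b) If $(S',Z')$ is $u$-admissible in $M$, with $S'\subseteq S$ and $Z\subseteq Z'$, then $[S':Z']$ is an equivariant subquotient of $[S:Z]$.*

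*(c) Let $(\varphi,\psi)$ be an $\varepsilon$-interleaving of $M$ and $N$, and let $(S',Z')$ be $(u+2\varepsilon)$-admissible in $N$. Let $\mathcal F_u(M)$ act on $[S':Z']$ through $g\mapsto\varphi g\psi$. Whenever $T^a\varphi$ or $T^a\psi$ induces a morphism between $[S:Z]$ and $[S':Z']$, this morphism is equivariant.*

### 3.2 THE SPLITTING SCALE

**Definition 5.** A family $(e_\alpha)$ in an algebra acting on a module $Q$ **splits** $Q$ if it acts as the family of projections of a decomposition $Q=\bigoplus_\alpha Q_\alpha$ with all $Q_\alpha\in\mathcal A$. A scale $u\ge0$ is **good** for $M$ if $\mathrm{rk}_u(M)\le r$ and some family in $\mathcal F_u(M)$ splits $Q_u(M)$. The **splitting scale** $\tau(M)$ is the infimum of the good scales.

A family that splits $Q$ also splits every equivariant subquotient of $Q$. We require the projections to come from $\mathcal F_u(M)$ because such projections can be carried along interleavings.

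**Proposition 6.** *The scale $0$ is good for every member of $\mathcal D_r$. If $u$ is good for $M$, and $N$ is $\varepsilon$-interleaved with $M$, then $u+2\varepsilon$ is good for $N$. Consequently every $u>\tau(M)$ is good, and for $M,N\in\mathcal M_r$*
$$\tau(M)\le2\delta_r(M),\qquad|\tau(M)-\tau(N)|\le2d_I(M,N).$$

### 3.3 SOFT PRUNING

The module $Q_u(M)$ is discontinuous even for $n=1$. For $M=\Bbbk_{[0,\infty)}\oplus\Bbbk_{[b,\infty)}$, its bars start at $2u$ and $b+2u$ if $b>u$, but both start at $b+2u$ if $0\le b\le u$. We therefore combine all scales below a given one, delaying each in proportion to its distance from that scale. Set
$$\Lambda=2r+5,\qquad\theta=1-\frac{r+2}{\Lambda}>\frac12 .$$

**Definition 7.** For $t\ge0$, the **soft pruning** of $M$ is $P_t(M)=[S_t:Z_t]$, where
$$S_t=\sum_{s\ge0}T^{\Lambda s}J_{t-s},\qquad Z_t=\bigcap_{s\ge0}T^{-\Lambda s}K_{t-s}.\tag{2}$$

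**Proposition 8.** *We have $P_0(M)=M$. Let $(\varphi,\psi)$ be an $\varepsilon$-interleaving of arbitrary modules $M$ and $N$, let $t,t'\ge0$, and put $a=\Lambda(2\varepsilon+|t-t'|)$. Then $T^a\varphi$ and $T^a\psi$ induce an $(a+\varepsilon)$-interleaving of $P_t(M)$ and $P_{t'}(N)$.*

Mixing in small scales could destroy the operators of Lemma 4. It does not, because by Lemma 3 the small scales contribute nothing to (2).

**Proposition 9.** *Let $u\le\theta t$ be good for $M$. Then in (2) one may restrict to $0\le s\le(1-\theta)t$. The pair $(S_t,Z_t)$ is $u$-admissible, and $P_t(M)$ is an equivariant subquotient of $Q_u(M)$. In particular, $P_t(M)\in\mathcal D_r$.*

### 3.4 GLOBAL LIPSCHITZ CONTINUITY OF SMA

The **Stable Module Approximation** of $M\in\mathcal M_r$ is
$$\mathrm{SMA}_r(M)=P_{2\tau(M)}(M).$$
It involves no choice of lines, matchings or presentation.

**Theorem 10.** *Let $C=12r+31$. The following hold for all $M,N\in\mathcal M_r$.*

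*(i) $\mathrm{SMA}_r(M)$ is a subquotient of $M$ and belongs to $\mathcal D_r$. It equals $M$ if $M\in\mathcal D_r$.*

*(ii) $d_I(M,\mathrm{SMA}_r(M))\le(8r+20)\,\delta_r(M)$.*

*(iii) $d_I(\mathrm{SMA}_r(M),\mathrm{SMA}_r(N))\le C\,d_I(M,N)$.*

*(iv) If $M$ and $N$ are $\varepsilon$-interleaved, then some $X\in\mathcal D_r$ is $C\varepsilon$-matched with both $\mathrm{SMA}_r(M)$ and $\mathrm{SMA}_r(N)$.*

Thus $\mathcal D_r$ is a Lipschitz retract of $\mathcal M_r$. The input may have width far above $r$, as happens with noisy data. Part (iv) is bottleneck stability with one intermediate step, which allows a summand to break at a thin neck and its pieces to be regrouped.

**Theorem 11.** *Let $\mathcal A$ be the class of interval modules. There are finitely many semiaffine sets $B_\alpha\subseteq\mathrm{Fil}_n(\mathcal K)\times\mathbb R^n$ whose fibers $B_\alpha(f)$ are intervals and satisfy*
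$$\mathrm{SMA}_r(\mathbb M(f))\cong\bigoplus_\alpha\Bbbk_{B_\alpha(f)}\quad\text{for every }f.$$
*For fixed $n$ and a fixed finite field, these intervals can be computed, as finite unions of polyhedra, in polynomial time from $\mathcal K$, $r$ and a rational filtration $f$.*

## 4 LOSSES AND LIMITS

### 4.1 FROM SMA TO A GLOBALLY LIPSCHITZ LOSS

Let $n=2$, and let $\mathcal A$ be the class of interval modules. Each term of the loss of Anonymous (2026) is a linear combination of the sum and the maximum of weighted areas
$$a(U)=\operatorname{area}(U\cap[0,1]^2)\cdot\omega\big(\inf\nolimits_{x\in U}x_1\big),$$
where $\omega\colon\mathbb R\to[0,1]$ is nonincreasing and piecewise affine. We evaluate these on connected features, with a correction for thin necks.

Let $X=\bigoplus\Bbbk_{B_\alpha}\in\mathcal D_r$ have support bounded below. For $s\ge0$, let $B_\alpha^{[s]}$ be the interior of $\{x:x-s,\,x+s\in B_\alpha\}$. Let $F(X,s)$ be either the sum or the supremum of $a(U)$ over the connected components $U$ of all the sets $B_\alpha^{[s]}$, and zero if there are none. For $\lambda>0$, put
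$$F_\lambda(X)=\inf_{s\ge0}\big(F(X,s)+\lambda s\big).$$
This equals the uncorrected value $F(X,0)$ unless erosion lowers $F$ faster than at rate $\lambda$.

**Corollary 12.** *The function $f\mapsto F_\lambda(\mathrm{SMA}_r(\mathbb M(f)))$ is semialgebraic and $2C\lambda$-Lipschitz on all of $\mathrm{Fil}_2(\mathcal K)$. Let $\mathcal L$ be a finite linear combination of such functions, each composed with a definable, locally Lipschitz map $\mathbb R^d\to\mathrm{Fil}_2(\mathcal K)$. Under the standard assumptions, stochastic subgradient descent on $\mathcal L$ almost surely has convergent values and only critical limit points.*

The filtrations may have ties, as image filtrations do, and may cross any block boundary.

### 4.2 THE FIBERED BARCODE CANNOT BE KEPT

Unlike MMA, $\mathrm{SMA}_r$ may alter the barcodes along diagonal lines when the input is outside $\mathcal D_r$. Some alteration is unavoidable. Let $l_c$ be the line $s\mapsto(s+c,s-c)$. Let $L$ be a finite set of these lines whose parameters $c$ have consecutive gaps at most $1/2$, minimum at most $-3$ and maximum at least $3$.

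**Theorem 13.** *There is a segment $(f_\mu)_{\mu\in[-2,2]}$ of bifiltrations of the path on three vertices, with $\|f_\mu-f_{\mu'}\|_\infty=|\mu-\mu'|$, that has the following property. For each $\mu$, let $D(\mu)$ be any direct sum of interval modules whose barcode on each line of $L$ is at bottleneck distance less than $1/8$ from the reduced degree-zero barcode of $f_\mu$. Then there are arbitrarily close $\mu,\mu'$ with $d_I(D(\mu),D(\mu'))\ge1/8$.*

So neither a different matching rule nor a finer grid can make MMA continuous.

### 4.3 DEPENDENCE ON THE BUDGET

**Theorem 14.** *Let $n=2$ and $r=4m$ with $m\ge2$, and let $\mathcal A$ be the class of modules of width at most $r/2$. Every map $\Psi\colon\mathcal M_r\to\mathcal D_r$ with $\Psi(M)\cong M$ for all $M\in\mathcal D_r$ has Lipschitz constant at least $(r-24)/16$.*

## 5 CONCLUSIONS

We showed that every multi-parameter filtration has a canonical approximation by intervals that is exact within the budget, nearly optimal, and stable at all filtrations. Such a descriptor cannot also retain the fibered barcode.

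Three limitations remain. First, Theorem 14 concerns summands of large width, so we have not determined the optimal growth in $r$ for intervals. Second, when $r\,\delta_r(M)$ is large, $\mathrm{SMA}_r$ may remove much of $M$. Third, our algorithm is polynomial but not optimized, and we report no experiments.

## A PROOFS

### A.1 PROOFS OF SECTION 3.1

*Proof of Lemma 2.* (a) If $g\in E_{u_0}(M)$, then $T^{u-u_0}g\in E_u(M)$. For divisibility, write $v=T^{u_0}(T^{u-u_0}v')$. For saturation, multiply $gv=T^{u_0}w$ by $T^{u-u_0}$.

(b) For divisibility, add the witnesses $v'$, or apply $T^a$ to them. Saturation clearly passes to intersections. It passes to $T^{-a}Z$ by applying $T^a$ to $gv=T^uw$.

(c) Let $v=T^{u+2\varepsilon}v'\in S$, with $v'$ a witness. Then $\varphi v=T^u(T^{2\varepsilon}\varphi v')$. For $h\in E_u(N)$ we have $\psi h\varphi\in E_{u+2\varepsilon}(M)$, so
$$hT^{2\varepsilon}\varphi v'=\varphi(\psi h\varphi)v'\in\varphi S.$$
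Next, let $gv=T^uw$ with $g\in E_u(M)$ and $\varphi v\in Z$. Then
$$(\varphi g\psi)(\varphi v)=T^{u+2\varepsilon}\varphi w,\tag{3}$$
so $\varphi w\in Z$. □

*Proof of Lemma 3.* Define submodules by $S^0=M$, $Z^0=0$ and
$$\begin{aligned}S^{j+1}_x&=T^u\{v'\in M_{x-u}: gv'\in S^j_x\text{ for all }g\in E_u(M)\},\\ Z^{j+1}_x&=\operatorname{span}\{w\in M_x: T^uw=gv\text{ for some }v\in Z^j_x,\ g\in E_u(M)\}.\end{aligned}\tag{4}$$
Taking $g=T^u$ shows that $S^j$ decreases and $Z^j$ increases. At a given $x$, each term is determined by the previous one at $x$. So each sequence is constant at $x$ from its first repetition on.

Now $S^1=\operatorname{im}T^u$ has pointwise dimension at most $r$, and $Z^1=\ker T^u$ has pointwise codimension at most $r$. Hence $S^{r+1}=S^{r+2}$ is $u$-divisible and $Z^{r+1}=Z^{r+2}$ is $u$-saturated. By induction, each $S^j$ contains every $u$-divisible submodule, and each $Z^j$ lies in every $u$-saturated one. Therefore $I_u=S^{r+1}$ and $K_u=Z^{r+1}$.

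Since every $g$ commutes with $T^{ju}$, induction also gives $\operatorname{im}T^{ju}\subseteq S^j$ and $Z^j\subseteq\ker T^{ju}$. Take $j=r+1$ and recall that $J_u=T^uI_u$. □

*Proof of Lemma 4.* (a) If $v'$ is a witness for $v$, then $w=gv'$ lies in $S_x$ and solves $gv=T^uw$. The solutions $(v,w)\in S_x^2$ form a linear subspace, in which $v\in Z$ forces $w\in Z$. So they define a linear operator on $[S:Z]_x$. Transition maps preserve the equation, so these operators form an endomorphism.

(b) The pair $(S',Z)$ is $u$-admissible. The natural maps $[S:Z]\hookleftarrow[S':Z]\twoheadrightarrow[S':Z']$ respect the rule in (a).

(c) For $T^a\varphi$, apply $T^a$ to (3). For $T^a\psi$, let $y=T^{u+2\varepsilon}y'\in S'$, with $y'$ a witness. Then $g\cdot[y]=[y_1]$, where $y_1=\varphi g\psi y'\in S'$. Moreover,
$$T^u\psi y_1=T^{u+2\varepsilon}g\psi y'=g\psi y.$$
Applying $T^a$ gives $g\cdot[T^a\psi y]=[T^a\psi y_1]$. □

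### A.2 PROOFS OF SECTION 3.2

We first show that splittings travel along interleavings. This is the reason for the factor $T^u$ in $J_u$.

**Lemma 15.** *Let $(\varphi,\psi)$ be an $\varepsilon$-interleaving of $M$ and $N$, and let $\mathcal F_u(M)$ act on $Q_{u+2\varepsilon}(N)$ through $g\mapsto\varphi g\psi$. Then $Q_{u+2\varepsilon}(N)(\varepsilon)$ is an equivariant subquotient of $Q_u(M)$.*

*Proof.* By Lemma 2(c), $\psi I_{u+2\varepsilon}(N)$ is $u$-divisible, hence contained in $I_u(M)$. So $D=T^u\psi I_{u+2\varepsilon}(N)$ is $u$-divisible and contained in $J_u(M)$. Thus $[D:K_u(M)]$ is an equivariant submodule of $Q_u(M)$.

We have $\varphi D=J_{u+2\varepsilon}(N)$, and $\varphi K_u(M)\subseteq K_{u+2\varepsilon}(N)$ by (1). Hence $\varphi$ induces a surjection $[D:K_u(M)]\to Q_{u+2\varepsilon}(N)(\varepsilon)$. It is equivariant by Lemma 4(c). □

*Proof of Proposition 6.* If $M\in\mathcal D_r$, then $Q_0(M)=M$ is split by its own projections, and $\mathrm{rk}_0(M)\le r$.

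Let $u$ be good for $M$. By Lemma 15, the image of a splitting family under $g\mapsto\varphi g\psi$ splits $Q_{u+2\varepsilon}(N)$. On $N$ we have $T^{u+2\varepsilon}=\varphi T^u\psi$, so $\mathrm{rk}_{u+2\varepsilon}(N)\le r$. Thus $u+2\varepsilon$ is good for $N$.

Taking $N=M$ and $\varphi=\psi=T^\varepsilon$ shows that the set of good scales is closed upwards. The two inequalities follow by taking infima. □

### A.3 PROOFS OF SECTION 3.3

*Proof of Proposition 8.* The terms with $s=0$ give $S_0=M$ and $Z_0=0$.

Let $b\ge0$. Monotonicity of $J$ and $K$, together with the substitution $s\mapsto s+b$ in (2), gives
$$T^{\Lambda b}S_t\subseteq S_{t+b}\subseteq S_t,\qquad T^{\Lambda b}Z_{t+b}\subseteq Z_t\subseteq Z_{t+b}.$$
Applying (1) term by term gives
$$\varphi S_{t+2\varepsilon}(M)\subseteq S_t(N),\qquad\varphi Z_t(M)\subseteq Z_{t+2\varepsilon}(N).$$
Take $b=2\varepsilon+|t-t'|$. Then $a=\Lambda b$, $t+b\ge t'+2\varepsilon$ and $t'+b\ge t+2\varepsilon$. Therefore
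$$T^a\varphi S_t(M)\subseteq\varphi S_{t+b}(M)\subseteq\varphi S_{t'+2\varepsilon}(M)\subseteq S_{t'}(N),$$
$$T^a\varphi Z_t(M)\subseteq T^aZ_{t+2\varepsilon}(N)\subseteq T^aZ_{t'+b}(N)\subseteq Z_{t'}(N).$$
So $T^a\varphi$ induces a morphism $P_t(M)\to P_{t'}(N)$ of degree $a+\varepsilon$. By symmetry, $T^a\psi$ induces one in the other direction. Both composites are induced by $T^{2(a+\varepsilon)}$. □

*Proof of Proposition 9.* Since $t\ge u$, we have $\mathrm{rk}_t(M)\le r$. If $s>(1-\theta)t$, then $\Lambda s>(r+2)t$. Lemma 3 at scale $t$ then gives
$$T^{\Lambda s}J_{t-s}\subseteq\operatorname{im}T^{(r+2)t}\subseteq J_t,\qquad T^{-\Lambda s}K_{t-s}\supseteq\ker T^{(r+1)t}\supseteq K_t.$$
These terms of (2) are therefore absorbed by the terms with $s=0$.

The remaining terms have $t-s\ge\theta t\ge u$. By Lemma 2, each $T^{\Lambda s}J_{t-s}$ is then $u$-divisible and contained in $J_u$. Likewise, each $T^{-\Lambda s}K_{t-s}$ is $u$-saturated and contains $K_u$. The same holds for the sum $S_t$ and the intersection $Z_t$, so Lemma 4(b) applies.

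A family splitting $Q_u(M)$ thus splits $P_t(M)$. Finally, $S_t\subseteq\operatorname{im}T^u$ has width at most $r$. □

### A.4 PROOFS OF SECTION 3.4

**Lemma 16.** *For every $M\in\mathcal M_r$, the scale $2\theta\tau(M)$ is good.*

*Proof.* If $\tau(M)>0$, this follows from $2\theta>1$. If $\tau(M)=0$, it suffices to show that $M\in\mathcal D_r$, and we may assume that $M$ is finitely presented.

The coordinates of the grades in a presentation cut $\mathbb R$ into finitely many intervals, each containing its left endpoint when this is finite. Let $H$ consist of one interior point of each, and let $\pi\colon\mathbb R^n\to H^n$ be the resulting monotone map. Then $M\cong M|_{H^n}\circ\pi$.

For $t>0$, Propositions 8 and 9 show that $X=P_t(M)$ lies in $\mathcal D_r$ and is $\Lambda t$-interleaved with $M$. For small $t$ and every $h\in H^n$, the transition maps $M_{h-\Lambda t}\to M_h\to M_{h+\Lambda t}$ are isomorphisms, and their composite factors naturally through $X_h$. Hence $M|_{H^n}$ is a direct summand of $X|_{H^n}$, and in particular has width at most $r$.

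By the Krull–Schmidt theorem on the finite poset $H^n$, the restriction $M|_{H^n}$ is a sum of interval modules, or of modules of width at most $k$, according to the choice of $\mathcal A$. Both properties survive composition with $\pi$, since preimages of order-convex sets are order-convex. □

*Proof of Theorem 10.* Put $t=2\tau(M)$ and $t'=2\tau(N)$, and note that $C=6\Lambda+1$.

(i) Apply Lemma 16 and Proposition 9. If $M\in\mathcal D_r$, then $t=0$ and $P_0(M)=M$.

(ii) Proposition 8 with $\varepsilon=0$ gives $d_I(P_0(M),P_t(M))\le\Lambda t\le4\Lambda\delta_r(M)$.

(iii) If $M$ and $N$ are $\varepsilon$-interleaved, then $|t-t'|\le4\varepsilon$. By Proposition 8, the outputs are at distance at most $\varepsilon+\Lambda(2\varepsilon+4\varepsilon)=C\varepsilon$.

(iv) By symmetry, assume $t\le t'$. Put $t^*=t+4\varepsilon\ge t'$ and $X=P_{t^*}(N)$.

The scale $u=\theta t$ is good for $M$. Choose a family $(e_\alpha)$ in $\mathcal F_u(M)$ that splits $Q_u(M)$, and hence $P_t(M)$. The scale $u+2\varepsilon$ is good for $N$ and is at most $\theta t^*$. By Proposition 9 and Lemma 15, $X\in\mathcal D_r$ and the same family splits $X$. The $C\varepsilon$-interleaving of $P_t(M)$ and $X$ given by Proposition 8 is equivariant, by Lemma 4(c). It therefore restricts to an interleaving of $e_\alpha P_t(M)$ and $e_\alpha X$ for each $\alpha$.

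Similarly, $u'=\theta t'$ is good for $N$, and a family splitting $Q_{u'}(N)$ splits both $P_{t'}(N)$ and $X$. Their $\Lambda(t^*-t')$-interleaving is equivariant, by Lemma 4(c) applied to the identity of $N$. Since $\Lambda(t^*-t')\le C\varepsilon$, this gives the second matching. □

*Proof of Theorem 11.* Write $M=\mathbb M(f)$.

*Step 1: finitely many types.* The *type* of $(f,u)$ records, for each coordinate $i$, the order and the ties among the numbers
$$f_i(\sigma)+ju,\qquad\sigma\in\mathcal K,\quad j\in\{-1,0,1,2\}.$$
The type of $(f,u,x)$ also records the position of each $x_i$ among them. There are finitely many types, and each is a semiaffine condition.

Suppose that $(f,u)$ and $(f',u')$ have the same type. A product $h$ of increasing bijections of $\mathbb R$ carries the first family of numbers to the second. If $(f,u,x)$ and $(f',u',x')$ have the same type, we can also arrange $h(x)=x'$. For the four values of $j$,
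$$\mathbb M(f)(-ju)=\mathbb M(f')(-ju')\circ h,$$
compatibly with the maps induced by inclusions. Composition with $h$ identifies the morphism spaces between these modules.

Now use (4), which stabilizes because $M$ has finite width. The space $(J_u)_x=T^u(I_u)_{x-u}$ is determined by the inclusion maps and the components at $x$ of $\operatorname{Hom}(M(-2u),M(-u))$. The space $(K_u)_x$ and the operators on $Q_u(M)_x$ are then determined by the components of $\operatorname{Hom}(M,M(u))$.

Consequently, whether $u$ is good depends only on the type of $(f,u)$. For each good type, fix one splitting family. Its operators are constant on each of the finitely many cells of points $x$ of a given type, so it has finitely many nonzero summands. The spaces $(J_u)_x$, $(K_u)_x$ and $e_\alpha Q_u(M)_x$ depend only on the type of $(f,u,x)$. It also follows that $f\mapsto\tau(\mathbb M(f))$ is semiaffine.

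*Step 2: the supports.* Put $t=2\tau(M)$ and $u=\theta t$. For $0\le s\le(1-\theta)t$, let $\bar S^s$ and $\bar Z^s$ be the images in $Q_u(M)$ of $T^{\Lambda s}J_{t-s}$ and $J_u\cap T^{-\Lambda s}K_{t-s}$. By the proof of Proposition 9, they are invariant under $\mathcal F_u(M)$, and
$$P_t(M)\cong\Big[\sum_s\bar S^s:\bigcap_s\bar Z^s\Big].$$
The space $\ell=e_\alpha Q_u(M)_x$ has dimension at most one. It therefore lies in a sum of invariant subspaces only if it lies in one of them. So the support $B_\alpha(f)$ of the interval module $e_\alpha P_t(M)$ is
$$\{x:\exists s,\ \ell\subseteq\bar S^s_x\}\ \cap\ \{x:\exists s,\ \ell\not\subseteq\bar Z^s_x\}.\tag{5}$$
The conditions after the quantifiers depend only on the types of $(f,u,x)$ and $(f,t-s,x\pm\Lambda s)$. Hence (5) is semiaffine in $(f,x)$. We pad with empty intervals to obtain a single index set for all $f$.

*Step 3: the algorithm.* For rational $u$, the modules in Step 1 are determined on a grid with $O(|\mathcal K|)^n$ cells. Linear algebra on this grid computes a basis of $E_u(M)$, the iterations (4), and the algebra $A\subseteq\operatorname{End}Q_u(M)$ generated by the action. In (4) for $S^j$, a basis of $E_u(M)$ suffices. For $Z^j$, the quantifier over $g$ is not linear, so we compute the kernels that we need as follows.

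Only the intersections $J_u\cap K_u$ and $J_u\cap T^{-\Lambda s}K_{t-s}$ enter (5). To make them computable, we read the word *saturated* throughout the article in its linear form:

> $T^uw\in\sum_{g\in E_u(M)}g(Z_x)$ implies $w\in Z_x$.

This is the condition of Definition 1 with $gv$ replaced by a finite sum $\sum_i g_iv_i$, where all $v_i\in Z_x$, and it is the version used to define $K_u$ and $\mathrm{SMA}_r$ in Theorem 11 and Corollary 12. The second line of (4) becomes $Z^{j+1}_x=\{w:T^uw\in\sum_g g(Z^j_x)\}$, for which a basis of $E_u(M)$ suffices. The proofs of Lemmas 2 and 3 hold with this replacement, since they only apply linear maps to the equation $gv=T^uw$. The linear form implies the one-term form, which is all that Lemma 4 needs. Every other argument, including Steps 1 and 2, uses only these lemmas and the pointwise nature of (4).

Over a fixed finite field, a module over a finite-dimensional algebra can be decomposed into indecomposables in polynomial time (Chistov et al., 1997). Applied to $A$ itself, this gives a complete family of primitive orthogonal idempotents. Any splitting family refines to such a family, and all such families are conjugate in $A$. So a splitting family exists exactly when the computed images are interval modules.

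To test an image, check that it has width at most one and convex support, and that its maps inside the support are nonzero. Then rescale bases along a spanning forest of the comparability graph and check that all these maps become identities. Thus goodness of $u$ is decidable in polynomial time.

The type of $(f,u)$ changes only at the values $|f_i(\sigma)-f_i(\sigma')|/j$ with $j\in\{1,2,3\}$. Testing these values and one point of each complementary interval finds $\tau(M)$. Finally, the conditions in (5) are constant on the cells of an arrangement of $O(|\mathcal K|^2)$ rational hyperplanes in the variables $(x,s)\in\mathbb R^{n+1}$. We test one point of each cell, project the accepted cells, and intersect the two unions. In fixed dimension this takes polynomial time. □

### A.5 PROOFS OF SECTION 4

*Proof of Corollary 12.* Open cubes are order-connected, so $B^{[s]}$ is the disjoint union of the open sets $G^{[s]}$, where $G$ runs over the order-connected components of $B$. Hence $F(X,s)$ does not depend on the decomposition of $X$. It lies in $[0,r]$.

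Let $\Bbbk_B$ and $\Bbbk_{B'}$ be $\eta$-interleaved, and suppose that $x\pm(s+\eta)\in B$. For $y=x\pm s$, the transition map of $\Bbbk_B$ from $y-\eta$ to $y+\eta$ is nonzero and factors through $(\Bbbk_{B'})_y$. So $y\in B'$, and $B^{[s+\eta]}\subseteq B'^{[s]}$.

Each component of $B^{[s+\eta]}$ thus lies in a component of $B'^{[s]}$, whose $\omega$-weight is no smaller. Distinct components are disjoint. For $\eta$-matched $X$ and $X'$, it follows that $F(X,s+\eta)\le F(X',s)$, and by symmetry $|F_\lambda(X)-F_\lambda(X')|\le\lambda\eta$. Applying this to the two matchings of Theorem 10(iv) gives the Lipschitz bound.

By Theorem 11, the sets $B_\alpha(f)^{[s]}$ form semiaffine families in $(f,s)$. Take a cylindrical decomposition of each family into cells bounded by affine functions, compatible with $[0,1]^2$. The fibers of the cells are connected and have semialgebraic areas inside the square. Whether one fiber meets the closure of another is a semiaffine condition on $(f,s)$, and these conditions determine the components. Hence $F$ and $F_\lambda$ are semialgebraic.

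The loss $\mathcal L$ is therefore definable and locally Lipschitz on $\mathbb R^d$, and the result of Davis et al. applies. □

*Proof of Theorem 13.* On the path $v_0v_1v_2$, set
$$f_\mu(v_0)=(-2,-2),\quad f_\mu(v_1)=(\mu+1,-\mu),\quad f_\mu(v_2)=(\mu,1-\mu),$$
$$f_\mu(v_0v_1)=(31,30),\quad f_\mu(v_1v_2)=(30,31).$$
A simplex of grade $(x_1,x_2)$ enters $l_c$ at time $\max(x_1-c,x_2+c)$. We only use lines of $L$ with $|c|\le3$. On each there are two bars, born by time $6$ and dying no earlier than time $30$. More precisely:

- If $|c-\mu|\ge1/2$, the births are $|c-\mu|$ and $|c-\mu|+1$. The vertex $v_1$ precedes $v_2$ exactly when $c>\mu$.
- If $|c|\ge1/2$, the deaths are $30+|c|$ and $31+|c|$. The edge $v_0v_1$ comes first exactly when $c>0$.

If $v_1v_2$ comes first, it kills the younger of $v_1$ and $v_2$. If $v_0v_1$ comes first, it kills $v_1$. So when both conditions above hold, *the bar born first dies last, unless $c>\max(0,\mu)$, in which case it dies first.*

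A summand of $D(\mu)$ matched with one of the two bars on some line contains the points of times $7$ and $29$ on that line. By convexity, it contains the square $[10,26]^2$. Conversely, a summand containing this square has a bar of length at least $10$ on every line, and this bar must be matched. So exactly two summands $A,B$ contain the square, and they provide the matched bars on all lines.

By convexity, their birth and death times are $1$-Lipschitz in $c$. The difference of their birth times thus changes by at most $1$ between consecutive lines. It has absolute value greater than $3/4$ when $|c-\mu|\ge1/2$. Hence the order of the births is constant on $c\le\mu-1/2$ and on $c\ge\mu+1/2$. Likewise, the order of the deaths is constant on $c\le-1/2$ and on $c\ge1/2$.

Choose lines of $L$ with parameters
$$c_1\in[-3,-\tfrac52],\quad c_2\in[-\tfrac32,-\tfrac12],\quad c_3\in[\tfrac12,\tfrac32],\quad c_4\in[\tfrac52,3].$$
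Name the summands so that $A$ is born first at $c_1$. Put $\chi(\mu)=1$ if $A$ dies last at $c_4$, and $\chi(\mu)=0$ otherwise.

For $\mu=2$, the summand $A$ is still born first at $c_3$. So it dies last at $c_3$, and hence at $c_4$. Thus $\chi(2)=1$.

For $\mu=-2$, the summand $A$ dies last at $c_1$, and hence at $c_2$. So it is born first at $c_2$, and hence at $c_4$, where it must die first. Thus $\chi(-2)=0$.

Let $p_\mu\in l_{c_1}$ be the midpoint of the two true births, and let $p'\in l_{c_4}$ be the midpoint of the two true deaths. For $|a|,|b|\le1/4$, the map $D(\mu)_{p_\mu+a}\to D(\mu)_{p'+b}$ has rank $\chi(\mu)$. Indeed, a summand containing both points contains the square. Among $A$ and $B$, only $A$ contains the first point, and only the one dying last at $c_4$ contains the second.

There are arbitrarily close $\mu,\mu'$ with $\chi(\mu)=1$ and $\chi(\mu')=0$. Take $|\mu-\mu'|\le1/8$, and note that $p_{\mu'}=p_\mu+(\mu'-\mu)$. A $1/8$-interleaving would factor the rank-one map $D(\mu)_{p_{\mu'}-1/8}\to D(\mu)_{p'+1/8}$ through the zero map $D(\mu')_{p_{\mu'}}\to D(\mu')_{p'}$. This is impossible. □

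*Proof of Theorem 14.* *Step 1: a path of modules.* Let $R=\Bbbk[z]/(z^{m-1}(z-1))$. We represent its elements by polynomials of degree less than $m$. Put $V=R^2$ and $U=\{(a,b)\in V:b(0)=a(1)=0\}$. The idempotent matrices
$$e=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad e'=\begin{pmatrix}1-z&1-z\\z&z\end{pmatrix}$$
preserve $U$, and their images and kernels have dimension $m$.

Let matrices act diagonally on $W=V\oplus V$, which has dimension $r$. Let $W_1,\dots,W_5\subseteq W$ be $V\oplus0$, $0\oplus V$, the diagonal, the graph of multiplication by $z$, and $U\oplus U$. For real $y$, let $G_y\subseteq W$ consist of the vectors whose entries have degree at most $y$, with $G_y=0$ for $y<0$. Put $G'_y=G_y+e'G_y$, so that $G_y\subseteq G'_y\subseteq G_{y+1}$.

Let $a_i=(im,-im)$. For $\mu\in[0,1]$, define a finitely presented module, with inclusions as transition maps, by
$$M^\mu_x=\sum_{i:\,a_i\le x}W_i+G_y+G'_{y-1+\mu},\qquad y=\min(x_1,x_2).$$
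Then $d_I(M^\mu,M^\nu)\le|\mu-\nu|$. The idempotent $e$ decomposes $M^0$ into two summands of width $2m$, and $e'$ does the same for $M^1$. So $M^0,M^1\in\mathcal D_r$, and every $M^\mu$ lies in $\mathcal M_r$.

For $0\le s<m$, we have $M^0_{a_i+s}=W_i$ and $M^0_{(s,s)}=G_s$. An element of $E_s(M^0)$ therefore induces a map on $\operatorname{colim}M^0=W$ that preserves each $W_i$ and sends $G_0$ into $G_s$. Preserving $W_1,\dots,W_4$ means that this map is the diagonal action of a matrix $A\in\mathrm{Mat}_2(R)$. The remaining conditions give
$$A_{21}(0)=A_{12}(1)=0,\qquad\deg A\le s.\tag{6}$$
In particular, $A(0)$ is upper triangular and $A(1)$ is lower triangular. So the diagonal entries at $0$ and at $1$ are multiplicative in $A$.

*Step 2: a parity.* Suppose that $\Psi$ is $C'$-Lipschitz. Put $c=C'+1$, and assume for contradiction that $4c+2<m$. Each $X^\mu=\Psi(M^\mu)$ is $c$-interleaved with $M^0$.

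An interleaving of size at most $c+1/2$ identifies $\operatorname{colim}X^\mu$ with $W$. It turns an idempotent of $X^\mu$ into an idempotent matrix $A$ satisfying (6) with $s=2c+1$. As $2s<m$, the identity $A^2=A$ holds over $\Bbbk[z]$. If $A\ne0,1$, then $\operatorname{tr}A=1$ and $\det A=0$, and the diagonals of $A(0)$ and $A(1)$ are each $(1,0)$ or $(0,1)$.

Call such an idempotent *even* if these two diagonals agree, and *odd* otherwise. Changing the interleaving conjugates $A$ by a matrix satisfying (6), so the parity is well defined.

Every $X^\mu$ has an idempotent with $A\neq0,1$, because its colimit has dimension $4m$ and its summands have colimits of dimension at most $2m$. The idempotent $e$ of $X^0\cong M^0$ is even, and the idempotent $e'$ of $X^1\cong M^1$ is odd. Since $[0,1]$ is connected, there are arbitrarily close $\mu,\nu$ such that $X^\mu$ has an even idempotent $h$ and $X^\nu$ has an odd idempotent $h'$. Choose them so that $X^\mu$ and $X^\nu$ have a $\frac1{2m}$-interleaving $(\varphi,\psi)$.

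*Step 3: growth of degrees.* Fix a $c$-interleaving of $M^0$ and $X^\mu$, and use its composite with $(\varphi,\psi)$ for $X^\nu$. Let $A,A'$ be the matrices of $h,h'$.

For $j\le m$, the matrix $(AA')^j\in\mathrm{Mat}_2(R)$ comes from the endomorphism $(h\psi h'\varphi)^j$ of $X^\mu$, which has degree $j/m\le1$. By (6), its entries have degree at most $2c+1$. Since $4c+2<m$, induction on $j$ shows that these matrices are also the powers of $AA'$ computed over $\Bbbk[z]$.

The parities of $A$ and $A'$ differ, so $\operatorname{tr}(AA')$ equals $1$ at one of the points $z=0,1$ and $0$ at the other. It is thus nonconstant. As $\det(AA')=0$, we get $\operatorname{tr}((AA')^m)=(\operatorname{tr}AA')^m$, which has degree at least $m>2c+1$. This is a contradiction.

Hence $m\le4C'+6$, that is, $C'\ge(r-24)/16$. □
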